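\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Assumption}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\p}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\ges}{\hat{\gamma}_n}
\newcommand{\aes}{\hat{\alpha}_n}
\newcommand{\tes}{\hat{\theta}_n}
\newcommand{\Pen}{\mathrm{Pen}}
\DeclareMathOperator*{\argmax}{argmax}

\title[Schwarz type expansion in singular misspecified SDE models]
{Schwarz type expansion and a lower bound for its penalty in singular misspecified ergodic SDE models}
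\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how far the Schwarz type expansion of the marginal Gaussian quasi-likelihood of a scalar ergodic stochastic differential equation (SDE) extends when the optimal parameter is not unique or the limiting Hessian is singular.
We consider scale models which are smooth in the parameter, have interior optimal values, and satisfy a separation condition on the fluctuations of the quasi-likelihood.
For them, Laplace's formula with the observed Hessian remains valid up to $o_p(1)$, whatever the singularity.
For $n$ observations on $[0,T_n]$ with $T_n\to\infty$ and $T_n^2/n\to0$, the penalty of a $p$-dimensional model is at least $\frac p2\log n-\frac p4\log T_n-O_p(1)$, and so exceeds $\frac38p\log n$ with probability tending to one.
Examples show that the constants $1/4$ and $3/8$ are best possible.
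The formula survives tempering down to the effective sample size $T_n^{2/3+\delta}$ for every $\delta>0$, and can fail at $T_n^{2/3}$.
\end{abstract}

\maketitle

\section{Introduction}

Let the data come from an exponentially ergodic solution of the scalar equation
\begin{equation*}
dX_t=A(X_t)dt+C(X_{t-})dZ_t,
\end{equation*}
in which:
\begin{itemize}
\item $A$ and $C$ are unknown Lipschitz functions;
\item $Z$ is a Wiener process or a pure-jump L\'evy process, independent of $X_0$, and $Z_1$ has mean zero, variance one and moments of all orders.
\end{itemize}
The process is recorded at the times $t_j=jh_n$, $0\le j\le n$, where
\begin{equation*}
T_n:=nh_n\to\infty,\qquad nh_n^2\to0.
\end{equation*}
A candidate model
\begin{equation*}
dX_t=a(X_t,\al)dt+c(X_{t-},\gam)dZ_t
\end{equation*}
is fitted to these data, first in $\gam\in\R^{p_\gam}$ and then in $\al\in\R^{p_\al}$, by means of Gaussian quasi-likelihoods $\G_{1,n}$ and $\G_{2,n}$. Neither coefficient needs to be correct. We study the \emph{penalty} of the model, by which we mean its maximal quasi-log likelihood minus the logarithm of its marginal quasi-likelihood.

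The evaluation of this quantity goes back to Schwarz \cite{Sch78}. Misspecified regression models are treated in \cite{LvLiu14}, and locally asymptotically quadratic models in \cite{EguMas18}, where the criterion contains the determinant of the observed Hessian. For the present setting, Eguchi and Uehara \cite[Theorem 3.1]{EguUeh19} found the penalties
\begin{equation}\label{eq:classical}
\frac{p_\gam}{2}\log n+O_p(1)\qquad\text{and}\qquad\frac{p_\al}{2}\log T_n+O_p(1),
\end{equation}
and identified the bounded terms. Eguchi and Masuda \cite{EguMas22} later showed that for L\'evy noise the first quasi-likelihood should be heated by the factor $h_n$ in order to select consistently. Recent extensions include \cite{EguMas26} and \cite{KusUch26}. To our knowledge, all these expansions assume that the limiting contrast has a single maximizer with a non-singular Hessian.

For a correct model, this assumption amounts to an identifiable and immersive parametrization. For a wrong model it is a condition on the unknown truth. We shall see that, up to an additive constant, \emph{every} smooth function is the limiting contrast of an identifiable and immersive scale model.

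Singular contrasts are the subject of Watanabe's theory \cite{Wat09}, in which half the dimension is replaced by a real log canonical threshold; see also \cite{DrtPlu17}. That theory needs the variance of the log-likelihood ratio to be controlled by its mean, which can fail under misspecification. The closest results that we know beyond this condition both concern independent data. They are the one-dimensional example with a quartic contrast in \cite{Wat10}, and the expansion in \cite{NagWat22} for models with several optimal distributions.

We treat arbitrary smooth contrasts in any dimension. We assume that the optimal values are interior and satisfy a separation condition (Definition \ref{def:sep}). For pure-jump noise of infinite activity, with $C\ne0$ and a fully supported invariant law, this condition holds for every identifiable and immersive scale model. Under these hypotheses the results are as follows.
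\begin{itemize}
\item Laplace's formula holds up to $o_p(1)$ once the limiting Hessian is replaced by the observed one. This applies to the marginal quasi-likelihood of \cite{EguUeh19}, to the heated one of \cite{EguMas22}, and to the drift step when the scale step is regular.
\item The scale penalty can fall below \eqref{eq:classical}, but by no more than $\frac{p_\gam}{4}\log T_n+O_p(1)$. So at least three quarters of Schwarz's penalty always remain. Both constants are optimal, and the log canonical threshold does not give the right value.
\item The formula holds at every effective sample size $N_n\ge T_n^{2/3+\delta}$, and the exponent $2/3$ is optimal.
\end{itemize}

Section \ref{sec:ass} fixes the setting. Section \ref{sec:res} states the expansion and the lower bound, and Section \ref{sec:ex} gives the examples which limit further improvement. The proofs are in the Appendix.

\section{Notations and Assumptions}\label{sec:ass}

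The following conventions are used.
\begin{itemize}
\item We often write $h$, $T$, $N$ for $h_n$, $T_n$, $N_n$. We put $X_j=X_{t_j}$ and $\Delta_jX=X_j-X_{j-1}$.
\item $x_n\lesssim y_n$ means that $x_n$ is at most a constant times $y_n$ for large $n$.
\item $H[v,v]$ is the value of a bilinear form, and similarly for higher orders.
\item $\|\cdot\|_q$ is the $L^q$-norm, and $\|\cdot\|_{C^k}$ is the $C^k$-norm in the parameter.
\item $P_t$ is the transition semigroup of $X$, and $\nu_0$ is the L\'evy measure of $Z$.
\end{itemize}
The parameter spaces $\Theta_\gam$ and $\Theta_\al$ are bounded, open and convex. The conditions on $A$, $C$, $Z$ and $h_n$ in the Introduction are in force throughout, and so are the next three assumptions.

\begin{Assumption}\label{ass:erg}
There is a probability measure $\pi_0$ such that, for each $q>0$ and some $a_q,b_q>0$,
\begin{equation*}
|P_tg(x)-\pi_0(g)|\le b_qe^{-a_qt}(1+|x|^q)\quad\text{whenever }|g|\le1+|\cdot|^q.
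\end{equation*}
Moreover, $\sup_tE|X_t|^q<\infty$ for each $q>0$.
\end{Assumption}

\begin{Assumption}\label{ass:smooth}
For $i\in\{0,1\}$ and every $k\ge0$, the functions $\p_x^i\p_\al^ka$, $\p_x^i\p_\gam^kc$ and $1/c$ are continuous up to the boundary of the parameter space. They grow at most polynomially in $x$, uniformly in the parameter.
\end{Assumption}

\begin{Assumption}\label{ass:prior}
The prior densities $\pi_1$ and $\pi_2$ are continuous and positive on $\bar\Theta_\gam$ and $\bar\Theta_\al$, respectively.
\end{Assumption}

Assumption \ref{ass:erg} is that of \cite{EguUeh19}. We ask for all derivatives in the parameter, where that paper asks for five. The quasi-likelihoods are
\begin{align*}
\G_{1,n}(\gam)&=-\sum_{j=1}^n\left\{\log c^2(X_{j-1},\gam)+\frac{(\Delta_jX)^2}{hc^2(X_{j-1},\gam)}\right\},\\
\G_{2,n}(\al)&=-\sum_{j=1}^n\frac{(\Delta_jX-ha(X_{j-1},\al))^2}{hc^2(X_{j-1},\ges)}.
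\end{align*}
Here $\ges$ and $\aes$ are measurable maximizers over the closed parameter spaces. The observed Hessians are
\begin{equation*}
\hat\I_{\gam,n}=-n^{-1}\p_\gam^2\G_{1,n}(\ges),\qquad\hat\I_{\al,n}=-T^{-1}\p_\al^2\G_{2,n}(\aes).
\end{equation*}

Both steps involve additive functionals of the following kind. For a triple $f=(\phi,\chi,\psi)$ of continuous functions of polynomial growth, put
\begin{align*}
\zeta_j(f)&=h\phi(X_{j-1})+\chi(X_{j-1})\Delta_jX+\psi(X_{j-1})(\Delta_jX)^2,\\
U_t(f)&=\int_0^t\phi(X_s)ds+\int_0^t\chi(X_{s-})dX_s+\int_0^t\psi(X_{s-})d[X]_s.
\end{align*}
The long-run mean and variance are
\begin{equation*}
m(f)=\pi_0(\phi+A\chi+C^2\psi),\qquad\sigma(f)^2=\lim_{t\to\infty}t^{-1}\mathrm{Var}_{\pi_0}U_t(f);
\end{equation*}
the limit exists by \eqref{eq:mart} below. Let $\Theta\subset\R^p$ be bounded, open and convex. A family $(f_\theta)_{\theta\in\bar\Theta}$ of triples is \emph{smooth} if its components have the regularity required of $a$ in Assumption \ref{ass:smooth}. For such a family we write
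\begin{equation*}
\Y(\theta)=m(f_\theta),\quad\Theta^\star=\argmax_{\bar\Theta}\Y,\quad\I(\theta)=-\p^2\Y(\theta),\quad\Sigma(\theta)[v,v]=\sigma(v\cdot\p_\theta f_\theta)^2.
\end{equation*}

\begin{Def}\label{def:sep}
A smooth family is \emph{separated} if $\Theta^\star\subset\Theta$ and:
\begin{enumerate}
\item $\I(\theta)+\Sigma(\theta)$ is positive definite for every $\theta\in\Theta^\star$;
\item $\sigma(f_\theta-f_{\theta'})>0$ for any two distinct $\theta,\theta'\in\Theta^\star$.
\end{enumerate}
It is \emph{regular} if $\Theta^\star$ is a single point of $\Theta$ at which $\I$ is positive definite.
\end{Def}

A regular family is separated, and regularity is what is assumed in \cite[Assumptions 2.4 and 2.6]{EguUeh19}. A separated family may have $\I=0$, or a continuum of optimal values. Condition (2) is the one used in \cite{KimPol90} for the uniqueness of the maximizer of a Gaussian process.

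The \emph{scale family} is $\ell_\gam=(-\log c^2(\cdot,\gam),0,-c^{-2}(\cdot,\gam))$. It satisfies $h\G_{1,n}(\gam)=\sum_j\zeta_j(\ell_\gam)$, and its contrast is
\begin{equation*}
\G_1(\gam):=m(\ell_\gam)=-\pi_0(s_\gam),\qquad s_\gam:=\log c^2(\cdot,\gam)+\frac{C^2}{c^2(\cdot,\gam)}.
\end{equation*}
Suppose that it is regular, with optimal value $\gam^\star$ and $\I_\gam=-\p^2\G_1(\gam^\star)$. Put $b_{\al,\gam}=c^{-2}(\cdot,\gam)(-a^2(\cdot,\al),2a(\cdot,\al),0)$. The \emph{drift family} is then
\begin{equation*}
\tilde b_\al=b_{\al,\gam^\star}+\{\p_\gam m(b_{\al,\gam^\star})\}^\top\I_\gam^{-1}\p_\gam\ell_{\gam^\star}.
\end{equation*}
The second term accounts for the estimation of $\gam$ and has long-run mean zero. Up to a constant, the contrast of this family is $-\pi_0\{(A-a(\cdot,\al))^2/c^2(\cdot,\gam^\star)\}$.

\section{Main results}\label{sec:res}

For a deterministic effective sample size $N=N_n$, define
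\begin{align*}
\Pen_{1,n}(N)&=\frac Nn\G_{1,n}(\ges)-\log\int_{\Theta_\gam}\exp\Big\{\frac Nn\G_{1,n}(\gam)\Big\}\pi_1(\gam)d\gam,\\
\Pen_{2,n}&=\G_{2,n}(\aes)-\log\int_{\Theta_\al}\exp\{\G_{2,n}(\al)\}\pi_2(\al)d\al.
\end{align*}
The choice $N=n$ is that of \cite{EguUeh19}. The heated version of \cite{EguMas22} has $N$ proportional to $T$.

\begin{Thm}\label{thm:main}
Let Assumptions \ref{ass:erg}--\ref{ass:prior} hold.
\begin{enumerate}
\item Suppose that the scale family is separated and that $N\ge T^{2/3+\delta}$ for some $\delta>0$. With probability tending to one, $\ges$ is the only maximizer of $\G_{1,n}$ and $\hat\I_{\gam,n}$ is positive definite. Moreover, $\hat\I_{\gam,n}=O_p(1)$, $\hat\I_{\gam,n}^{-1}=O_p(\sqrt T)$, and
\begin{equation}\label{eq:main}
\Pen_{1,n}(N)=\frac{p_\gam}2\log\frac N{2\pi}+\frac12\log\det\hat\I_{\gam,n}-\log\pi_1(\ges)+o_p(1).
\end{equation}
\item Suppose that the scale family is regular and the drift family is separated. Then $\aes$ and $\hat\I_{\al,n}$ have the same properties, and
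\begin{equation*}
\Pen_{2,n}=\frac{p_\al}2\log\frac T{2\pi}+\frac12\log\det\hat\I_{\al,n}-\log\pi_2(\aes)+o_p(1).
\end{equation*}
\end{enumerate}
\end{Thm}

In the regular case the estimators and the observed Hessians converge, and we recover the expansions of \cite{EguUeh19}. In general neither the estimators nor the log-determinants need converge. The bounds on the observed Hessians, together with $T^2/n=nh^2\to0$, give the following at once.

\begin{Cor}\label{cor:lower}
Under the hypotheses of Theorem \ref{thm:main}(1),
\begin{equation}\label{eq:lower}
\frac{p_\gam}2\log N-\frac{p_\gam}4\log T-O_p(1)\le\Pen_{1,n}(N)\le\frac{p_\gam}2\log N+O_p(1).
\end{equation}
In particular, $\Pen_{1,n}(n)-\frac38p_\gam\log n\to+\infty$ in probability. Under the hypotheses of Theorem \ref{thm:main}(2),
\begin{equation*}
\frac{p_\al}4\log T-O_p(1)\le\Pen_{2,n}\le\frac{p_\al}2\log T+O_p(1).
\end{equation*}
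\end{Cor}

Separation can be verified without knowing the shape of $\G_1$. Call the scale model \emph{embedded} if $\gam\mapsto c^2(\cdot,\gam)$ is injective and $v\cdot\p_\gam c(\cdot,\gam)\not\equiv0$ for all $\gam$ and all $v\ne0$.

\begin{Prop}\label{prop:sep}
Suppose that $C$ has no zero and that $\pi_0$ has support $\R$. Let the scale model be embedded, with $\Theta^\star\subset\Theta_\gam$. Then the scale family is separated in each of the following cases.
\begin{enumerate}
\item $Z$ is of pure-jump type and $\nu_0(\R)=\infty$.
\item $Z$ is a Wiener process, the functions $s_\gam$, $\gam\in\Theta^\star$, are distinct, and for each $\gam\in\Theta^\star$ the set $\{x:c^2(x,\gam)=C^2(x)\}$ either equals $\R$ or has empty interior.
\end{enumerate}
In case (1), and in case (2) when this set has empty interior, $\Sigma(\gam)$ itself is positive definite.
\end{Prop}

\begin{Rem}
These results concern the marginal quasi-likelihood. We do not claim that a logarithmic penalty selects consistently among singular models. We also do not treat the drift step after a singular scale step.
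\end{Rem}

\section{Examples}\label{sec:ex}

In this section $C\equiv1$, the support of $\pi_0$ is $\R$, and $Z$ is either a Wiener process or a pure-jump process with $\nu_0(\R)=\infty$. The Ornstein--Uhlenbeck process simulated in \cite[Section 4.1]{EguUeh19} is one instance. We write $p=p_\gam$ and take $\Theta_\gam=(-1,1)^p$.

\subsection{Models with a prescribed contrast}

Let $V$ be a smooth function on $[-1,1]^p$ whose minimizers are interior. Put
\begin{equation*}
g_i(x)=\cos(ix)-\int\cos(iy)\pi_0(dy),\quad g=(g_1,\dots,g_p),\quad\Lambda(\gam)=\log\pi_0(e^{\gam\cdot g}).
\end{equation*}
For a large constant $V_0$, let $\beta(\gam)$ be the positive solution of $e^\beta-\beta=V_0+V(\gam)-\Lambda(\gam)$. Define
\begin{equation}\label{eq:model}
c^{-2}(x,\gam)=\exp\{\beta(\gam)+\gam\cdot g(x)-\Lambda(\gam)\},\qquad c>0.
\end{equation}
This model satisfies Assumption \ref{ass:smooth}, and it is real analytic if $V$ is. It is embedded, because $1,g_1,\dots,g_p$ are linearly independent. Its contrast is
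\begin{equation*}
\G_1=\beta-\Lambda-e^\beta=-V_0-V.
\end{equation*}
For large $V_0$ we have $c<1$ everywhere, so that $s_\gam$ determines $c(\cdot,\gam)$. By Proposition \ref{prop:sep}, the family is separated and $\Sigma$ is positive definite on $\Theta^\star$, for both kinds of noise.

\begin{Thm}\label{thm:ex}
Consider the model \eqref{eq:model} with $V(\gam)=\sum_{i=1}^p\varphi(\gam^{(i)})$. In (1) and (2), let $N\ge T^{2/3+\delta}$ for some $\delta>0$.
\begin{enumerate}
\item If $\varphi(t)=t^{2k}$ for an integer $k\ge1$, then
\begin{equation*}
\Pen_{1,n}(N)=\frac p2\log N-\frac{p(k-1)}{4k-2}\log T+O_p(1).
\end{equation*}
\item If $\varphi(t)=\exp(-t^{-2})$, with $\varphi(0)=0$, then
\begin{equation*}
\Pen_{1,n}(N)=\frac p2\log N-\frac p4\log T+\frac{3p}4\log\log T+O_p(1).
\end{equation*}
\item If $p=1$, $\varphi(t)=t^4$ and $N=bT^{2/3}$ for a constant $b>0$, then \eqref{eq:main} is false.
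\end{enumerate}
\end{Thm}

Letting $k\to\infty$ in (1) shows that $p/4$ in \eqref{eq:lower} cannot be reduced, even for analytic models. Taking $T=\sqrt n/\log n$ in (2) gives $\Pen_{1,n}(n)/\log n\to3p/8$ in probability. By (3), Theorem \ref{thm:main} does not extend to $\delta=0$. The contrast in (3) is an SDE counterpart of the example in \cite{Wat10}.

\begin{Rem}
In (1), the real log canonical threshold of $V$ is $p/(2k)$. For $k\ge2$ this is smaller than $3p/8$. It is also smaller than $pk/(4k-2)$, which is the coefficient of $\log T$ at $N=T$. So the threshold gives the penalty at neither temperature.
\end{Rem}

\subsection{A model which is not separated}

Condition (1) of Definition \ref{def:sep} cannot be omitted. Let $Z$ be of pure-jump type, $p=1$, and $c^{-2}(x,\gam)=\exp(\gam^{2k})$ with $k\ge2$. Then $\Theta^\star=\{0\}$ and $\I(0)=\Sigma(0)=0$. With $Q_n=T^{-1}\sum_j(\Delta_jX)^2$, we have
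\begin{equation*}
n^{-1}\G_{1,n}(\gam)=\gam^{2k}-Q_n\exp(\gam^{2k}).
\end{equation*}
By Lemma \ref{lem:basic} below, $\sqrt T(Q_n-1)$ converges in law to $N(0,\int z^4\nu_0(dz))$. Thus $P(Q_n>1)\to1/2$. On this event $\ges=0$ and $\hat\I_{\gam,n}=0$. Moreover, $\G_{1,n}(0)-\G_{1,n}(\gam)=O_p(1)$ uniformly for $\gam^{2k}\le\sqrt T/n$. On the same event, therefore,
\begin{equation*}
\Pen_{1,n}(n)\le\frac1{2k}\log\frac n{\sqrt T}+O_p(1),
\end{equation*}
and both \eqref{eq:main} and the lower bound in \eqref{eq:lower} fail.

\section{Appendix}

Both parts of Theorem \ref{thm:main} will be deduced from the following statement.

\begin{Prop}\label{prop:general}
Let $(f_\theta)$ be a separated family on $\bar\Theta\subset\R^p$, and let $\varpi$ be continuous and positive on $\bar\Theta$. Let $\tes$ maximize
\begin{equation*}
\Y_n(\theta)=\frac1T\Big\{\sum_{j=1}^n\zeta_j(f_\theta)+\mathcal R_n(\theta)\Big\},\qquad\text{where }\|\mathcal R_n\|_{C^2}=O_p(1),
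\end{equation*}
and put $\hat\I_n=-\p^2\Y_n(\tes)$. With probability tending to one, the maximizer is unique and $\hat\I_n$ is positive definite. Moreover, $\hat\I_n=O_p(1)$ and $\hat\I_n^{-1}=O_p(\sqrt T)$. If $N\ge T^{2/3+\delta}$ for some $\delta>0$, then
\begin{equation*}
\int_\Theta e^{N\{\Y_n(\theta)-\Y_n(\tes)\}}\varpi(\theta)d\theta=\Big(\frac{2\pi}N\Big)^{p/2}\frac{\varpi(\tes)}{(\det\hat\I_n)^{1/2}}\{1+o_p(1)\}.
\end{equation*}
\end{Prop}

The proof has three ingredients.
\begin{itemize}
\item We delete one block of data and show that the remaining data confine the maximizer to a small ball (Lemma \ref{lem:local}). This uses the relation between generalization error and stability \cite{BouEli02}, in the direction opposite to the usual one.
\item On that ball the random field is nearly a polynomial, and the deleted block acts as a random linear tilt. Lemma \ref{lem:generic} describes most tilts. That generic tilts have non-degenerate minimizers is known \cite{DruIofLew16}. The use of Taylor polynomials to make such statements quantitative is Yomdin's method \cite{YomCom04}.
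\item We evaluate the integral with Legendre coordinates in the flat directions and ordinary coordinates in the others (Lemma \ref{lem:laplace}).
\end{itemize}

\subsection{Estimates for additive functionals}

For $f=(\phi,\chi,\psi)$ put $w_f=\phi+A\chi+C^2\psi$ and $g_f=\int_0^\infty\{P_tw_f-m(f)\}dt$. By Assumption \ref{ass:erg} and the continuous dependence of $X$ on its initial value, $g_f$ is continuous and of polynomial growth. Since $E_xU_t(f)=\int_0^tP_sw_f(x)ds$, the process
\begin{equation}\label{eq:mart}
\mathcal M_t(f)=U_t(f)-tm(f)+g_f(X_t)-g_f(X_0)
\end{equation}
is a martingale. Under $P_{\pi_0}$ it has stationary ergodic increments. Hence $\sigma(f)^2=E_{\pi_0}\mathcal M_1(f)^2$. In particular, $\sigma$ is a Hilbertian seminorm, and $\sigma(f)\lesssim|f|_l:=\sup_x|f(x)|/(1+|x|)^l$ for each $l$.

A \emph{block} $I$ is a set of consecutive indices in $\{1,\dots,n\}$, and its length is $L=h\,\#I$. For any set $I$ of indices we write $S_I(f)=\sum_{j\in I}\{\zeta_j(f)-E\zeta_j(f)\}$.

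\begin{Lem}\label{lem:basic}
Fix $l>0$. The following hold uniformly over blocks $I$ and over $C^1$ triples with $|f|_l+|f'|_l\le l$.
\begin{enumerate}
\item $\|S_I(f)\|_q\lesssim\sqrt{1+L}$ for each $q\ge2$, and $|E\sum_{j\le n}\zeta_j(f)-Tm(f)|\lesssim1+T\sqrt h$.
\item As $n,L\to\infty$, the Prokhorov distance between the law of $L^{-1/2}S_I(f)$ and $N(0,\sigma(f)^2)$ tends to zero.
\item Let $J$ consist of the indices outside $I$ at distance at most $u/h$ from $I$. The joint law of $(X_{j-1},X_j)_{j\in I}$ and $(X_{j-1},X_j)_{j\notin I\cup J}$ is within $O(e^{-a_1u})$, in total variation, of the product of its two marginals.
\end{enumerate}
\end{Lem}

\noindent\textbf{Proof.}
Put $\bar X_s=X_{j-1}$ for $s\in(t_{j-1},t_j]$. Integration by parts gives
\begin{equation*}
\sum_{j\le i}\zeta_j(f)=\int_0^{t_i}\phi(\bar X_s)ds+\int_0^{t_i}\{\chi(\bar X_s)+2\psi(\bar X_s)(X_{s-}-\bar X_s)\}dX_s+\int_0^{t_i}\psi(\bar X_s)d[X]_s.
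\end{equation*}
Here $d[X]=C^2(X_-)d[Z]$, and both $Z_t$ and $[Z]_t-t$ are centered L\'evy processes with all moments. For such a process $Z'$, a predictable $H$ and $q\ge2$, we have $E|\int_0^2HdZ'|^q\lesssim\int_0^2E|H_s|^qds$. Also $E_x|X_s-x|^q\lesssim s(1+|x|)^q$ for $s\le2$. Consequently, for $t_i\le2$ and some $l'$,
\begin{equation}\label{eq:window}
\Big\|\sum_{j\le i}\zeta_j(f)\Big\|_{L^q(P_x)}+h^{-1/2}\Big\|\sum_{j\le i}\zeta_j(f)-U_{t_i}(f)\Big\|_{L^2(P_x)}\lesssim(1+|x|)^{l'}.
\end{equation}

We next use Gordin's decomposition; see \cite{HalHey80}. Let $W_k$ be the values of one functional of the path on the consecutive windows $[t+(k-1)\tau,t+k\tau]$, where $1\le\tau\le2$. Suppose that the $L^q(P_x)$-norm of the functional is at most $b(1+|x|)^{l'}$, and let $w(x)$ be its mean under $P_x$. Then $g=\sum_{i\ge0}\{P_{i\tau}w-\pi_0(w)\}$ satisfies $|g(x)|\lesssim b(1+|x|)^{l'}$. The variables
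\begin{equation*}
W_k-\pi_0(w)+g(X_{t+k\tau})-g(X_{t+(k-1)\tau})
\end{equation*}
are martingale differences. Burkholder's inequality therefore yields
\begin{equation}\label{eq:gordin}
\Big\|\sum_{k\le k_0}(W_k-EW_k)\Big\|_q\lesssim b\sqrt{k_0}.
\end{equation}

Cut $I$ into windows of length $\tau=h\lceil1/h\rceil$ and one shorter window. The first claim in (1) follows from \eqref{eq:window} and \eqref{eq:gordin}. The second follows by summing the discretization error in \eqref{eq:window} over the windows, since $|EU_T(f)-Tm(f)|\lesssim1$.

For (2), consider any sequence of blocks and of triples $f_n$. By the Arzel\`a--Ascoli theorem we may assume that $|f_n-f|_{l+1}\to0$ for a continuous $f$, and then $\sigma(f_n)\to\sigma(f)$. By \eqref{eq:window} and \eqref{eq:gordin}, $S_I(f_n)$ differs from the centered increment of $U(f)$ over the block by $O((\sqrt h+|f_n-f|_{l+1})\sqrt L)$ in $L^2$. Discard an initial stretch of length $\sqrt L$. The law of the remaining path is within $o(1)$ of the stationary law in total variation. Now apply \eqref{eq:mart} and the central limit theorem for martingales with stationary ergodic increments.

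For (3), note that the joint law of the path up to time $t$ and the path from time $t+u$ differs from the product law by at most $2E\|P_u(X_t,\cdot)-\pi_0\|_{\mathrm{TV}}\lesssim e^{-a_1u}$. Apply this at the gaps on both sides of $I$.
\qed

\medskip
For a smooth family write $S_I(\theta)=S_I(f_\theta)$ and $F(\theta)=\sum_{j\le n}\zeta_j(f_\theta)$. Apply Lemma \ref{lem:basic}(1) to the derivatives in $\theta$, and use Sobolev's inequality with an exponent larger than $p$. Since $nh^2\to0$, we obtain, for all $k$ and $q$,
\begin{equation}\label{eq:sobolev}
\big\|\,\|S_I\|_{C^k}\big\|_q\lesssim\sqrt{1+L},\qquad\|T^{-1}EF-\Y\|_{C^k}=o(T^{-1/2}).
\end{equation}

\subsection{Deleting a block}

Fix a separated family and $\kappa\in(0,1/4)$. Divide $\{1,\dots,n\}$ into $\lfloor T^{2\kappa}\rfloor$ blocks whose cardinalities differ by at most one. Let $\check\theta$ be a measurable maximizer of $F$. By \eqref{eq:sobolev},
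\begin{equation*}
\sum_IES_I(\check\theta)\le E\|F-EF\|_{C^0}\lesssim\sqrt T.
\end{equation*}
So there is a deterministic block $I$, of length $L\sim T^{1-2\kappa}$, such that
\begin{equation}\label{eq:choice}
ES_I(\check\theta)\lesssim L/\sqrt T.
\end{equation}
Take $J$ as in Lemma \ref{lem:basic}(3) with $u=\sqrt L$. The field $F_0=F-S_I-S_J$ is measurable with respect to the $\sigma$-field $\mathcal O$ generated by $(X_{j-1},X_j)_{j\notin I\cup J}$. Let $\theta_0$ be an $\mathcal O$-measurable maximizer of $F_0$. For a constant $s\ge1$ put
\begin{equation*}
\rho=\max\big\{|\theta-\theta_0|:\theta\in\bar\Theta,\ F_0(\theta_0)-F_0(\theta)\le s\sqrt L\,|\theta-\theta_0|\big\}.
\end{equation*}

\begin{Lem}\label{lem:local}
For each fixed $s$, we have $E\rho\lesssim\sqrt{L/T}$.
\end{Lem}

\noindent\textbf{Proof.}
There is $b_0>0$ with the following property. If $\theta\ne\theta'$ lie within $b_0$ of $\Theta^\star$ and $v=(\theta-\theta')/|\theta-\theta'|$, then
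\begin{equation}\label{eq:dichotomy}
\sigma(f_\theta-f_{\theta'})\ge b_0|\theta-\theta'|,\qquad\text{or}\qquad\I[v,v]\ge b_0\text{ on the segment }[\theta,\theta'].
\end{equation}
Indeed, otherwise take counterexamples with $b_0\to0$ for which $\theta$, $\theta'$ and $v$ converge. Distinct limits of $\theta$ and $\theta'$ contradict Definition \ref{def:sep}(2). At a common limit we would have $\Sigma[v,v]=0$ and $\I[v,v]\le0$, which contradicts Definition \ref{def:sep}(1).

Let $\theta_1$ be an $\mathcal O$-measurable point attaining the maximum which defines $\rho$. Put
\begin{equation*}
\mathcal N=\{\rho>0,\ \sigma(f_{\theta_1}-f_{\theta_0})\ge b_0\rho\}\in\mathcal O.
\end{equation*}
By \eqref{eq:sobolev}, the event
\begin{equation*}
\Omega_n=\big\{\|F_0/T-\Y\|_{C^2}\le T^{-1/4},\ \sup|\p S_J|\le L^{1/3}\big\}
\end{equation*}
has probability $1-O(T^{-q})$ for every $q$. On $\Omega_n$, both $\theta_0$ and $\theta_1$ are within $o(1)$ of $\Theta^\star$, and in particular $\p F_0(\theta_0)=0$. On $\Omega_n\setminus\mathcal N$, the second alternative in \eqref{eq:dichotomy} then gives $b_0T\rho^2/4\le s\sqrt L\rho$. Therefore
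\begin{equation}\label{eq:easy}
E[\rho1_{\mathcal N^c}]\lesssim\sqrt L/T.
\end{equation}

On $\Omega_n$ we have, for every $\theta$,
\begin{equation*}
(F_0+S_J)(\theta)-(F_0+S_J)(\theta_0)\le L^{1/3}\rho.
\end{equation*}
For $|\theta-\theta_0|\le\rho$ this holds because $\theta_0$ maximizes $F_0$. For $|\theta-\theta_0|>\rho$ the left side is negative. Apply the inequality at $\check\theta$, and use $F(\check\theta)\ge F(\theta_0)\vee F(\theta_1)$. We get, on $\Omega_n$,
\begin{equation}\label{eq:stability}
S_I(\check\theta)-S_I(\theta_0)+L^{1/3}\rho\ge F(\check\theta)-F(\theta_0)\ge\big\{S_I(\theta_1)-S_I(\theta_0)-(s+1)\sqrt L\rho\big\}_+.
\end{equation}

Take expectations of the two outer terms. The contribution of $\Omega_n^c$ is $o(1)$ by \eqref{eq:sobolev}. In the expectations of $S_I(\theta_0)$ and of the right side, we may treat $S_I$ as independent of $\mathcal O$ at a cost $o(1)$. This follows from Lemma \ref{lem:basic}(3), \eqref{eq:sobolev} and the Cauchy--Schwarz inequality.

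Under independence, $S_I(\theta_0)$ has mean zero. On $\mathcal N$, Lemma \ref{lem:basic}(2) applies conditionally to the triple $(f_{\theta_1}-f_{\theta_0})/\rho$. It shows that $S_I(\theta_1)-S_I(\theta_0)\ge(s+2)\sqrt L\rho$ with conditional probability at least some constant $b_1>0$. So \eqref{eq:choice} and \eqref{eq:stability} give
\begin{equation*}
b_1\sqrt L\,E[\rho1_{\mathcal N}]\le L^{1/3}E\rho+O(L/\sqrt T).
\end{equation*}
Together with \eqref{eq:easy}, this proves the lemma.
\qed

\subsection{Linear tilts of a polynomial}

Let $B_r$ be the closed ball of radius $r$ about $0$ in $\R^p$. For a continuous function $K$ on $B_r$ put
\begin{equation*}
M(w)=\max_{x\in B_r}\{w\cdot x-K(x)\},\qquad D_w(x)=K(x)-w\cdot x+M(w)\ge0.
\end{equation*}
The function $M$ is convex. Where it is differentiable, the maximizer is unique and equals $x(w):=\p M(w)$. At such a point, $D_{w+u}(x)\ge0$ can be rewritten as
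\begin{equation}\label{eq:fenchel}
u\cdot(x-x(w))\le D_w(x)+\{M(w+u)-M(w)-u\cdot x(w)\},\qquad x\in B_r,\ u\in\R^p.
\end{equation}

Given $\ep>0$ and $\Gamma\ge1$, call $w_0$ \emph{$\Gamma$-good} if the following holds on the ball $|w-w_0|<\ep/\Gamma$. The function $M$ is $C^3$, and $\p^2M=\sum_{i=1}^p\mu_ie_ie_i^\top$ with $C^1$ functions $\mu_i$ and a $C^1$ orthonormal frame $(e_i)$ such that
\begin{equation}\label{eq:good}
\mu_i\le\Gamma r/\ep,\qquad|\p\mu_i|\le\Gamma\mu_i/\ep,\qquad|\p e_i|\le\Gamma/\ep.
\end{equation}
Every point within $\ep/(2\Gamma)$ of a $\Gamma$-good point is $2\Gamma$-good.

\begin{Lem}\label{lem:generic}
Given $p$, $d$, $B$ and $\eta>0$, there is $\Gamma$ with the following property. For every polynomial $K$ of degree at most $d$ and all $r,\ep>0$, the point $\ep z$ is $\Gamma$-good for all $|z|\le B$ outside a set of Lebesgue measure at most $\eta$.
\end{Lem}

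\noindent\textbf{Proof.}
Replacing $K$ by $K(r\,\cdot)/(\ep r)$, we may assume $r=\ep=1$. We use four standard facts \cite{vdD98}:
\begin{itemize}
\item sets defined by first-order formulas from semialgebraic sets are semialgebraic;
\item a semialgebraic family of non-empty sets has a semialgebraic selection;
\item a semialgebraic function is $C^3$ outside a closed null set;
\item the members of a semialgebraic family have a bounded number of connected components.
\end{itemize}
The coefficients of $K$ are regarded as parameters of the families below. So no constant depends on them, and the exceptional set depends on them semialgebraically.

First let $\varphi$ range over a semialgebraic family of functions on a fixed bounded interval, and let $R\ge1$. Let $\mathcal V$ be the set of points near which $\varphi$ is $C^1$ and at which $|\varphi'|>R|\varphi|$. We claim that
\begin{equation}\label{eq:logder}
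\mathrm{Leb}(\mathcal V)\lesssim R^{-1/2}.
\end{equation}
The graph of $\varphi$ has empty interior. It therefore lies in the zero set of a non-zero polynomial $\sum_jq_j(t)y^j$ of bounded degree, namely the product of the non-zero polynomials in its description. Remove from $\mathcal V$ the zeros of $\varphi$, which are isolated there. Remove also the points within $R^{-1/2}$ of the real part of a complex root of a non-zero $q_j$. What remains is a union of a bounded number of intervals.

On such an interval, the two largest terms of the vanishing sum $\sum_jq_j\varphi^j$ have comparable moduli. So at each point, $\log|\varphi|$ is within a constant of one of the functions $(j-i)^{-1}\log|q_i/q_j|$. These have derivatives $O(R^{1/2})$. Hence the range of $\log|\varphi|$ on the interval has measure $O(R^{1/2})$. This measure is also at least $R$ times the length of the interval, and \eqref{eq:logder} follows.

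Now $M$ is semialgebraic. Choose $\mu_i$ and $e_i$ semialgebraically wherever $M$ is $C^3$. Consider the finitely many functions
\begin{equation*}
\mu_i,\qquad2+e_i^{(k)},\qquad2+\p_kM,
\end{equation*}
and note that those of the last two kinds take values in $[1,3]$. Let $\mathcal Z$ be the set of points of $[-B-1,B+1]^p$ where $M$ is not locally $C^3$, or one of these functions $\varphi$ is not locally $C^1$, or $|\p_j\varphi|>R|\varphi|$ for some $j$. By \eqref{eq:logder} and Fubini's theorem, $\mathrm{Leb}(\mathcal Z)\lesssim R^{-1/2}$.

Thicken $\mathcal Z$ by $1/R$ in one coordinate direction after another. At each stage, every line in that direction meets the set in a bounded number of intervals. So the measure grows by $O(1/R)$. The points $|z|\le B$ outside the resulting set are $\Gamma$-good, with $\Gamma$ a constant multiple of $R$. It remains to take $R$ large.
\qed

\medskip
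In the next lemma, $K$, $w_0$, $r$, $\ep$ and $N$ depend on $n$, while $\Gamma$ is fixed.

\begin{Lem}\label{lem:laplace}
Let $r\to0$, $\ep^{1/3}=o(r)$, $N\to\infty$ and $N^{-1}\log^2N=o(\ep^{4/3})$. Suppose that $K$ is $C^4$, with second and fourth derivatives bounded on $B_r$ uniformly in $n$. Suppose that $w_0$ is $\Gamma$-good and that $x(w)\in B_{r/2}$ for $|w-w_0|<\ep/\Gamma$. Then
\begin{equation*}
\int_{B_r}e^{-ND_{w_0}(x)}dx\sim\Big(\frac{2\pi}N\Big)^{p/2}\{\det\p^2K(x(w_0))\}^{-1/2}.
\end{equation*}
\end{Lem}

\noindent\textbf{Proof.}
Since $x(w)$ is interior, $\p K(x(w))=w$. Thus $\p^2M(w)$ is positive definite, with inverse $H(w):=\p^2K(x(w))$. Put $\lambda=\ep^{2/3}$ and $\Delta=N^{-1}\log^2N$. The hypotheses give
\begin{equation*}
\sqrt{\Delta\lambda}=o(\ep),\qquad\sqrt{\Delta/\lambda}=o(\sqrt\lambda),\qquad\sqrt\lambda=o(r).
\end{equation*}
All the increments $w-w_0$ and $u$ used below are $O(\sqrt{\Delta\lambda})$, and the terms $o(1)$ are uniform in them. By \eqref{eq:good},
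\begin{equation}\label{eq:slow}
\mu_i(w)=(1+o(1))\mu_i(w_0),\qquad e_i(w)=e_i(w_0)+o(1).
\end{equation}

\emph{Step 1: $M$ is nearly quadratic along lines.}
Differentiate $\p^2M[e_i,e_j]=\mu_i\delta_{ij}$ in the direction $e_k$. By \eqref{eq:good},
\begin{equation*}
|\p^3M[e_i,e_j,e_k]|\lesssim(\mu_i\vee\mu_j)/\ep.
\end{equation*}
The left side is symmetric in the three indices. We may thus order them so that $\mu_i\le\mu_j\le\mu_k$, and the bound is then at most $\sqrt{\mu_j\mu_k}/\ep$. Expanding $u$ in the frame, we find
\begin{equation*}
|\p^3M[u,u,u]|\lesssim\ep^{-1}|u|\,\p^2M[u,u].
\end{equation*}
This is a self-concordance inequality of the type used in \cite{Bac10}. It implies $\p^2M(w+tu)[u,u]=(1+o(1))\p^2M(w)[u,u]$ for $0\le t\le1$. With $Q(u)=\p^2M(w_0)[u,u]$, we get
\begin{gather}
M(w+u)-M(w)-u\cdot x(w)=(\tfrac12+o(1))\p^2M(w)[u,u],\label{eq:quad1}\\
D_{w_0}(x(w_0+u))=\int_0^1t\,\p^2M(w_0+tu)[u,u]dt=(\tfrac12+o(1))Q(u).\label{eq:quad2}
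\end{gather}

\emph{Step 2: coordinates.}
Call the index $i$ \emph{flat} if $\mu_i(w_0)>1/\lambda$, and \emph{steep} otherwise. Let $E_{\rm f}$ and $E_{\rm s}$ be the spans of the corresponding vectors $e_i(w_0)$. Either space may be trivial. Put
\begin{equation*}
\mathcal U=\{u\in E_{\rm f}:Q(u)<100\Delta\},\qquad\mathcal Y=\{y\in E_{\rm s}:|y|<3\sqrt{\Delta/\lambda}\}.
\end{equation*}
Note that $|u|\le10\sqrt{\Delta\lambda}$ on $\mathcal U$. Define $\Phi(u,y)=x(w_0+u)+y$, which maps $\mathcal U\times\mathcal Y$ into $B_r$. Its $E_{\rm f}$-component is the gradient of the strictly convex function $M(w_0+\cdot)$ on $\mathcal U$. So $\Phi$ is injective, and its Jacobian is the determinant of the restriction of the form $\p^2M(w_0+u)$ to $E_{\rm f}$. For $w=w_0+u$ and $y\in E_{\rm s}$, the relation $u\cdot y=0$ gives
\begin{equation}\label{eq:split}
D_{w_0}(x(w)+y)=D_{w_0}(x(w))+D_w(x(w)+y).
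\end{equation}

We show that the range of $\Phi$ contains every $x\in B_r$ with $D_{w_0}(x)\le\Delta$. By \eqref{eq:fenchel} and \eqref{eq:quad1}, $u\cdot(x-x(w_0))\le2\Delta$ for $u\in E_{\rm f}$ with $Q(u)=\Delta$. Hence, on the boundary of $\mathcal U$,
\begin{equation*}
u\cdot x-M(w_0+u)+M(w_0)\le20\Delta-(50+o(1))\Delta<0.
\end{equation*}
The left side vanishes at $u=0$, so it has a maximum at some $u\in\mathcal U$. With $w=w_0+u$, this means that $y:=x-x(w)$ lies in $E_{\rm s}$. By \eqref{eq:split}, $D_w(x)\le\Delta$.

If $y\ne0$, let $y'$ be its projection on the span of the steep vectors $e_i(w)$. Then $|y'|\sim|y|$ by \eqref{eq:slow}. Apply \eqref{eq:fenchel} and \eqref{eq:quad1} at $w$ with the increment $\sqrt{\Delta\lambda}\,y'/|y'|$. The result is $\sqrt{\Delta\lambda}\,|y'|\le2\Delta$, and so $y\in\mathcal Y$.

\emph{Step 3: the steep directions.}
Let $w\in w_0+\mathcal U$, and let $H_{\rm s}(w)$ be the restriction to $E_{\rm s}$ of the form $H(w)=\sum_i\mu_i^{-1}e_ie_i^\top$. We use \eqref{eq:slow}. The flat indices contribute a matrix of norm $o(\lambda)$. The steep indices contribute $W^\top\mathrm{diag}(\mu_i(w)^{-1})W$, where the square matrix $W$ tends to the identity. Hence
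\begin{equation}\label{eq:steep}
H_{\rm s}(w)\ge\lambda/2,\qquad\det H_{\rm s}(w)\sim\prod_{\rm steep}\mu_i(w_0)^{-1}.
\end{equation}
By Jacobi's identity for complementary minors, the Jacobian of $\Phi$ equals
\begin{equation}\label{eq:jacobian}
\det\p^2M(w)\,\det H_{\rm s}(w)\sim\prod_{\rm flat}\mu_i(w_0).
\end{equation}

For a unit vector $v\in E_{\rm s}$, Taylor's formula reads
\begin{equation*}
D_w(x(w)+tv)=\tfrac12H(w)[v,v]t^2+k_3t^3+O(t^4)
\end{equation*}
for some coefficient $k_3$. The left side is non-negative at $t=\pm\sqrt\lambda$. With \eqref{eq:steep}, this forces $|k_3|\lesssim H(w)[v,v]/\sqrt\lambda$. Since $|y|=o(\sqrt\lambda)$ on $\mathcal Y$, it follows that
\begin{equation}\label{eq:quad3}
D_w(x(w)+y)=(\tfrac12+o(1))H_{\rm s}(w)[y,y],\qquad y\in\mathcal Y.
\end{equation}

\emph{Step 4: integration.}
Change variables by $\Phi$, and use \eqref{eq:quad2}--\eqref{eq:quad3}. Integrate first in $y$ and then in $u$. The truncations are negligible, because $N\Delta\to\infty$ and $\mathcal Y\supset\{y:H_{\rm s}(w)[y,y]<\Delta\}$. The integral over the range of $\Phi$ is therefore asymptotic to
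\begin{equation*}
\Big(\frac{2\pi}N\Big)^{p/2}\prod_{\rm flat}\mu_i(w_0)\prod_{\rm flat}\mu_i(w_0)^{-1/2}\prod_{\rm steep}\mu_i(w_0)^{1/2}=\Big(\frac{2\pi}N\Big)^{p/2}\{\det H(w_0)\}^{-1/2}.
\end{equation*}
By Step 2, the rest of $B_r$ contributes $O(e^{-\log^2N})$. This is negligible because $H(w_0)$ is bounded.
\qed

\subsection{Proofs of the main statements}\

\smallskip
\noindent\textbf{Proof of Proposition \ref{prop:general}.}
Choose $0<\kappa<\min(1/4,3\delta/4)$. Take $I$, $J$, $L$, $F_0$ and $\theta_0$ as before Lemma \ref{lem:local}. Put
\begin{equation*}
Y_0=F_0/T,\qquad\ep=\sqrt L/T\sim T^{-1/2-\kappa},\qquad r=R\sqrt{L/T}\sim RT^{-\kappa},
\end{equation*}
where the constant $R$ is chosen below. Then $r$, $\ep$ and $N$ satisfy the conditions of Lemma \ref{lem:laplace}. Fix $d\ge4$ with $(d-1)\kappa>1/2+\kappa$, so that $r^{d-1}=o(\ep)$. Let $K$ be the Taylor polynomial of degree $d$ of $x\mapsto Y_0(\theta_0)-Y_0(\theta_0+x)$ at $0$. It is $\mathcal O$-measurable.

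We work on $\Omega_n$, where $\theta_0$ is within $o(1)$ of the compact set $\Theta^\star\subset\Theta$ and $\p Y_0(\theta_0)=0$. On an extension of the probability space, let $G$ be an independent standard normal vector in $\R^p$. Put
\begin{equation*}
\tilde\theta=\theta_0+\ep G,\qquad w_1=\p\Y_n(\tilde\theta).
\end{equation*}
The shift $\ep G$ supplies randomness in the directions where $\Sigma$ vanishes. Indeed, \eqref{eq:sobolev} gives
\begin{equation}\label{eq:tilt}
w_1/\ep=L^{-1/2}\p S_I(\theta_0)-\I(\theta_0)G+o_p(1).
\end{equation}

\emph{Step 1: an event of large probability.}
Fix $\eta>0$. By \eqref{eq:sobolev}, there is $B$ such that for large $n$, with probability at least $1-\eta$,
\begin{equation}\label{eq:event}
|G|\le B,\qquad|w_1|\le B\ep,\qquad\|Y_0\|_{C^{d+1}}\le B,\qquad\|\Y_n-Y_0\|_{C^2}\le B\ep.
\end{equation}
Use Lemma \ref{lem:local} with $s=B+3$, and choose $R$ so that $P(\rho>r/4)\le\eta$ for large $n$.

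By Lemma \ref{lem:basic}(3), we may treat $S_I$ as independent of $\mathcal O$ at a cost $o(1)$ in probability. The conditional law of the first two terms on the right of \eqref{eq:tilt} is then within Prokhorov distance $o(1)$ of $N(0,\Sigma(\theta_0)+\I(\theta_0)^2)$, uniformly in $\theta_0$. This follows from Lemma \ref{lem:basic}(2), the Cram\'er--Wold device and the compactness of $\bar\Theta$.

On $\Theta^\star$, the matrices $\I$ and $\Sigma$ are non-negative and have no common null vector. So this normal law has a uniformly bounded density. If $w_1$ is not $2\Gamma$-good, then no point within $\ep/(2\Gamma)$ of it is $\Gamma$-good. Lemma \ref{lem:generic}, with $B+1$ in place of $B$, thus provides a constant $\Gamma$ such that
\begin{equation*}
\limsup_{n\to\infty}P(|w_1|\le B\ep,\ w_1\text{ is not $2\Gamma$-good for }K)\le\eta.
\end{equation*}
From now on we assume \eqref{eq:event}, that $\rho\le r/4$, and that $w_1$ is $2\Gamma$-good. This event has probability at least $1-4\eta$ for large $n$. All the remaining estimates are deterministic and uniform on it.

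\emph{Step 2: reduction to a ball.}
For $|\theta-\theta_0|>r/4$ we have $Y_0(\theta_0)-Y_0(\theta)>(B+3)\ep|\theta-\theta_0|$. By \eqref{eq:event}, and since $\ep=o(r)$, it follows that
\begin{equation}\label{eq:outside}
\Y_n(\theta)\le\Y_n(\theta_0)-\ep r\qquad\text{for }\theta\notin\tilde\theta+B_r.
\end{equation}
It also follows that $K(x)\ge(B+2)\ep|x|$ for $r/4<|x|\le r$. Since $K(0)=0$, the maximizers defining $M(w)$ lie in $B_{r/4}$ whenever $|w|\le(B+1)\ep$.

\emph{Step 3: comparison with a tilted polynomial.}
On $B_r$ define $\mathcal E$ by
\begin{equation*}
\Y_n(\tilde\theta)-\Y_n(\tilde\theta+x)=K(x)-w_1\cdot x+\mathcal E(x).
\end{equation*}
Then $\p\mathcal E(0)=0$, and \eqref{eq:event} gives
\begin{equation*}
\p^2\mathcal E(x)=\p^2Y_0(\theta_0+x)-\p^2\Y_n(\theta_0+\ep G+x)+O(r^{d-1})=O(\ep).
\end{equation*}
So $\p\mathcal E=O(\ep r)$ on $B_r$. The continuous map $w\mapsto w_1-\p\mathcal E(x(w))$ therefore sends a closed ball of radius $O(\ep r)$ about $w_1$ into itself. By Brouwer's theorem it has a fixed point $w_0$, which is $4\Gamma$-good. With $x_0=x(w_0)$, the relation $w_1=w_0+\p\mathcal E(x_0)$ yields
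\begin{equation*}
\Y_n(\tilde\theta+x_0)-\Y_n(\tilde\theta+x)=D_{w_0}(x)+O(\ep|x-x_0|^2).
\end{equation*}
Apply \eqref{eq:fenchel} at $w_0$ with $u=\ep(x-x_0)/(8\Gamma r)$. We have $|u|<\ep/(4\Gamma)$, so \eqref{eq:good} bounds the term in braces by $2\Gamma r|u|^2/\ep$. Thus
\begin{equation*}
D_{w_0}(x)\ge\frac{\ep}{16\Gamma r}|x-x_0|^2,\qquad x\in B_r.
\end{equation*}
Combining the last two displays, we obtain
\begin{equation}\label{eq:compare}
\Y_n(\tilde\theta+x_0)-\Y_n(\tilde\theta+x)=\{1+O(r)\}D_{w_0}(x),\qquad x\in B_r.
\end{equation}

\emph{Step 4: conclusion.}
By \eqref{eq:outside} and \eqref{eq:compare}, $\tes=\tilde\theta+x_0$ is the only maximizer. The matrix $H=\p^2K(x_0)$ is bounded, and \eqref{eq:good} gives
\begin{equation*}
H\ge\frac{\ep}{4\Gamma r}=\frac1{4\Gamma R\sqrt T}.
\end{equation*}
Hence $\hat\I_n=H+O(\ep)$ lies between $(1-O(r))H$ and $(1+O(r))H$. This gives the assertions on $\hat\I_n$, and also $\det\hat\I_n\sim\det H$.

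On $\tilde\theta+B_r$ we have $\varpi\sim\varpi(\tes)$ uniformly. By \eqref{eq:compare}, the integral over this ball is bounded above and below by Lemma \ref{lem:laplace}, with $N$ replaced by $N(1\mp O(r))$. Both bounds are asymptotic to the claimed value. By \eqref{eq:outside}, the rest of $\Theta$ contributes $O(e^{-N\ep r})$. This is $o(N^{-p/2})$, because $N\ep r\ge N\ep^{4/3}\ge\log^2N$ for large $n$. As $\eta$ was arbitrary, the proposition follows.
\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Part (1) is Proposition \ref{prop:general} for the family $(\ell_\gam)$, with $\mathcal R_n=0$.

For (2), \eqref{eq:sobolev} gives $\|n^{-1}\G_{1,n}-\G_1\|_{C^3}=O_p(T^{-1/2})$. By regularity, $\ges$ is consistent. Expanding the equation $\p\G_{1,n}(\ges)=0$, we obtain
\begin{equation*}
\ges-\gam^\star=\I_\gam^{-1}\frac1T\sum_{j=1}^n\zeta_j(\p_\gam\ell_{\gam^\star})+O_p(T^{-1})=O_p(T^{-1/2}).
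\end{equation*}
Up to a term free of $\al$, $\G_{2,n}(\al)$ equals $\sum_j\zeta_j(b_{\al,\ges})$. Expand this sum in $\gam$, and apply \eqref{eq:sobolev} to the family $(b_{\al,\gam})$. With remainders measured in $C^2(\bar\Theta_\al)$,
\begin{equation*}
\sum_j\zeta_j(b_{\al,\ges})=\sum_j\zeta_j(b_{\al,\gam^\star})+T\p_\gam m(b_{\al,\gam^\star})\cdot(\ges-\gam^\star)+O_p(1)=\sum_j\zeta_j(\tilde b_\al)+O_p(1).
\end{equation*}
Now apply Proposition \ref{prop:general} to $(\tilde b_\al)$ with $N=T$.
\qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:sep}.}
Let $f=(\phi,0,\psi)$ satisfy $\sigma(f)=0$.

In case (1), the martingale \eqref{eq:mart} vanishes under $P_{\pi_0}$, and so do its jumps. By the compensation formula and continuity,
\begin{equation*}
g_f(x+C(x)z)-g_f(x)=-\psi(x)C^2(x)z^2
\end{equation*}
for all $x\in\R$ and all $z$ in the support of $\nu_0$. This support contains non-zero points of one sign which tend to $0$, and $C$ has constant sign. So at every $x$, zero is a limit of difference quotients of $g_f$, taken from one fixed side. A continuous function whose upper Dini derivative on one side is everywhere non-negative is non-decreasing. Applying this to $\pm g_f$, we see that $g_f$ is constant, and therefore $\psi\equiv0$. For an embedded model, $\psi\equiv0$ is impossible both for $f=\ell_\gam-\ell_{\gam'}$ with $\gam\ne\gam'$ and for $f=v\cdot\p_\gam\ell_\gam$ with $v\ne0$.

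In case (2), $X$ is an ergodic scalar diffusion and hence reversible. Then
\begin{equation*}
\sigma(f)^2=2\int_0^\infty\|P_{t/2}(w_f-m(f))\|_{L^2(\pi_0)}^2dt,
\end{equation*}
so $w_f\equiv m(f)$. Let $\gam,\gam'\in\Theta^\star$. For both choices of $f$ above we have $m(f)=0$, and thus $w_f\equiv0$. The first choice gives $s_\gam\equiv s_{\gam'}$, which is excluded. The second gives $(v\cdot\p_\gam c)(c^2-C^2)\equiv0$, which is excluded if $\{c^2=C^2\}$ has empty interior. Finally, if $c^2(\cdot,\gam)\equiv C^2$, then $\I(\gam)[v,v]=4\pi_0\{(v\cdot\p_\gam c/c)^2\}>0$.
\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:ex}.}
Put $\xi_n=\sqrt T(n^{-1}\G_{1,n}-\G_1)$. By Lemma \ref{lem:basic} and \eqref{eq:sobolev}, $\|\xi_n\|_{C^2}=O_p(1)$, and $\p\xi_n(0)$ converges in law to the non-degenerate $N(0,\Sigma(0))$. Since $0$ is the only minimizer of $V$, we have $\ges\to0$ in probability. Hence, with probability tending to one,
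\begin{equation}\label{eq:score}
\sqrt T\varphi'(\ges^{(i)})=\p_i\xi_n(0)+o_p(1),\qquad\hat\I_{\gam,n}=\mathrm{diag}\big(\varphi''(\ges^{(i)})\big)+O_p(T^{-1/2}).
\end{equation}
In particular, $\log|\varphi'(\ges^{(i)})|=-\frac12\log T+O_p(1)$.

For $\varphi(t)=t^{2k}$, this gives
\begin{equation*}
\log\varphi''(\ges^{(i)})=-\frac{k-1}{2k-1}\log T+O_p(1).
\end{equation*}
For $\varphi(t)=\exp(-t^{-2})$, we have $\log|\varphi'(t)|\sim-t^{-2}$ and $\varphi''(t)\sim2|t|^{-3}|\varphi'(t)|$ as $t\to0$. Thus
\begin{equation*}
\log\varphi''(\ges^{(i)})=-\frac12\log T+\frac32\log\log T+O_p(1).
\end{equation*}
In both cases $\sqrt T\varphi''(\ges^{(i)})\to\infty$ in probability, so $\log\det\hat\I_{\gam,n}=\sum_i\log\varphi''(\ges^{(i)})+o_p(1)$. Substitution in \eqref{eq:main} proves (1) and (2).

For (3), define $\tau_n$ by $4\tau_n^3=\xi_n'(0)$. Uniformly for $|t|\le T^{1/6}$,
\begin{equation*}
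\frac Nn\{\G_{1,n}(T^{-1/6}t)-\G_{1,n}(0)\}=b\{-t^4+4\tau_n^3t+O_p(T^{-1/6})t^2\}.
\end{equation*}
By \eqref{eq:score}, $T^{1/6}\ges=\tau_n+o_p(1)$ and $T^{1/3}\hat\I_{\gam,n}=12\tau_n^2+o_p(1)$. Divide the marginal quasi-likelihood by the value which \eqref{eq:main} predicts for it. By dominated convergence, the ratio tends in law to
\begin{equation*}
\Big(\frac{6b\tau^2}\pi\Big)^{1/2}\int_\R\exp\{-b(t^4-4\tau^3t+3\tau^4)\}dt,\qquad4\tau^3\sim N(0,\Sigma(0)).
\end{equation*}
This function of $\tau$ tends to $0$ as $\tau\to0$. The limit is therefore smaller than $1/2$ with positive probability, whereas \eqref{eq:main} would make it equal to one.
\qed

\end{document}
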